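# A Global Maximum Principle for MFSDEs with Multiple Defaults and Arbitrary Conditioning Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a mean-field stochastic differential equation with finitely many defaults, whose mean-field terms are conditional expectations with respect to arbitrary fixed subfiltrations. Controls are predictable, their domain need not be convex, and they may enter the drift, diffusion and default coefficients. We assume bounded intensities, no simultaneous defaults, fourth moments, and coefficients of class $C^2$ in the state and its mean-field term, with standard bounds. We compute exactly, at almost every time, the upper and lower derivatives of the performance functional along spike variations, and deduce a global maximum principle. Its default term is governed by the atoms of the conditional laws of the default times. Its Brownian term involves a family of second-order adjoints, and an example shows that no single quadratic form can replace this family in the derivative formula. Under a semimartingale condition, which covers Brownian common noise and delayed information, the family reduces to one explicit form.

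## 1 Introduction

Default times are commonly added to a Brownian model by enlarging its filtration, and Pham [15] treated control problems with several defaults in this way. Gou, Huang, Wang and Kang [7] studied mean-field stochastic differential equations (MFSDEs) with multiple defaults. Their coefficients depend on conditional expectations of the state and the control, with respect to subfiltrations that may change at each default. Their necessary maximum principle [7, Theorem 3.3] is a first-order stationarity condition. It requires two-sided linear perturbations of the control, differentiability in the control, and differentiable value functions for the intermediate subproblems. They leave second-order conditions as an open problem.

For nonconvex control domains, the basic result is Peng's global maximum principle [14], which was extended to unconditional mean-field systems in [3, 4]. Maximum principles for conditional mean-field systems are known for regime switching [8], Poissonian common noise [2] and partial observation [5, 11]. Recently, Spille and Stannat [17] proved Peng's principle with Brownian common noise and no jumps. Controlled jumps were considered in [16, 18]. For predictable controls without mean-field terms, Ma, Meng and Tang [12] showed that the jump term is a full Taylor remainder and cannot in general be replaced by a quadratic form.

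In these mean-field results, the conditioning filtration is trivial or is generated by a driving or observed process of a prescribed type. To our knowledge, no global principle is available for general subfiltrations such as those of [7]. The following problem shows the difficulty.

**Problem 1.1.** Let $\tau_1,\dots,\tau_n$ be independent exponential default times of rate one. The filtration $\mathcal M$ records the dates of the defaults but not the names that defaulted. Let $G\in C^2$ have bounded second derivative, with $G(0)=G'(0)=0$. Over deterministic controls, maximize
$$
J(u)=\mathbb E\,G\big(\mathbb E[X_T|\mathcal M_T]\big)-c\int_0^Te^{-t}u_t^2\,dt,\qquad X_t=\int_0^tu_s\,d(1_{\tau_1\le s}-s\wedge\tau_1).
$$

The control $u=0$ is stationary for every $c$. We shall see that the global condition is $nG(v/n)\le cv^2$. Full information would give $G(v)\le cv^2$, and trivial information would give $0\le cv^2$.

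Under Assumptions 2.1 and 2.2 below, our contributions are the following.

(i) For arbitrary subfiltrations, we obtain exact formulas for the upper and lower spike derivatives at almost every time. They yield a global maximum principle with no convexity, no differentiability in the control and no assumption on value functions (Theorem 3.1).

(ii) We identify the default term through a nonlinear equation for processes carried by countably many random times. In this equation, conditional expectation becomes a projection onto the atoms of a conditional law.

(iii) Under a semimartingale condition on the subfiltrations, the second-order adjoint is unique and explicit (Theorem 4.1). For delayed or frozen information, and without a mean-field term in the control, the principle takes a pointwise conditional form (Corollary 4.1).

(iv) For general subfiltrations, the spike derivative may fail to exist at every time, and one second-order adjoint is not enough (Section 5.2).

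Compared with [7], we need one more derivative in the state and fourth moments. The subfiltrations do not depend on the control. Conditional laws enter through a Hilbert-space-valued statistic, so we do not cover all the Lions-differentiable coefficients of [17].

Several tools are borrowed. The identity in Lemma 3.1 is of a classical type [12, 13]. Defining a second-order adjoint through a forward quadratic functional follows [6, 19]. The separation of atomic and diffuse parts is related to the thin–thick decomposition of [1]. Definition 3.1 is an instance of convergence in varying Hilbert spaces [10], and non-uniqueness of diagonal compressions of operators goes back to [9].

Section 2 formulates the problem and Section 3 proves the maximum principle. Section 4 identifies the second-order adjoint, Section 5 gives two examples, and Section 6 concludes.

## 2 Problem Formulation

Let $(\Omega,\mathfrak F_T,(\mathfrak F_t)_{t\le T},\mathbb P)$ satisfy the usual conditions, with $L^2(\mathfrak F_T)$ separable. Let $B$ be a $d$-dimensional $\mathfrak F$-Brownian motion. All sub-$\sigma$-fields contain the null sets. A *random time* is a random variable with values in $(0,T]\cup\{\infty\}$.

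**Assumption 2.1.** The random times $\tau_1,\dots,\tau_n$ are stopping times, and $\mathbb P(\tau_i=\tau_j\le T)=0$ for $i\ne j$. There are bounded predictable processes $\gamma^j\ge0$ such that each $A^j_t=1_{\tau_j\le t}-\int_0^t\gamma^j_s\,ds$ is a martingale.

We write $\|\cdot\|_a$ for the norm of $L^a(\Omega)$, and $L^a_{\mathcal P}$ for the predictable processes in $L^a(dt\otimes d\mathbb P)$. A measurable adapted integrand is always replaced by a predictable one equal to it $dt\otimes d\mathbb P$-a.e. Put $K_t=(t,B_t,A^1_t,\dots,A^n_t)$. The Burkholder–Davis–Gundy inequality and the compensation formula give
$$
\mathbb E\sup_{s\le t}\Big|\int_0^s\Phi\,dK\Big|^a\le C\,\mathbb E\int_0^t|\Phi_s|^a\,ds,\qquad a=2,4, \tag{2.1}
$$
where $C$ does not depend on the number of rows of $\Phi$.

For $k=0,\dots,n$, let $\mathcal M^k$ and $\mathcal G^k$ be **arbitrary** subfiltrations of $\mathfrak F$. Let $\chi^k_t$ be the indicator that exactly $k$ defaults occur in $(0,t)$. Let $\mathbb V=\mathbb V_0\oplus\dots\oplus\mathbb V_n$ be a separable Hilbert space. Define
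$$
M_t\eta=\big(\mathbb E[\eta_k|\mathcal M^k_t]\big)_{k=0}^n,\qquad N_tu=\sum_k\chi^k_t\,\mathbb E[\chi^k_tu\,|\,\mathcal G^k_t].
$$
These operators are bounded on $L^2$ and $L^4$, and self-adjoint on $L^2$. With $F=(b,\sigma,h^1,\dots,h^n)$, the state $X$ in $\mathbb R^m$ satisfies
$$
X_t=x_0+\int_0^tF(s,\Theta_s,w_s)\,dK_s,\qquad \Theta_s=\big(X_s,M_s\psi(s,X_s)\big),\quad w_s=(u_s,N_su_s). \tag{2.2}
$$
Thus $F\,dK=b\,dt+\sigma\,dB+\sum_jh^jdA^j$. We write $\theta=(x,\mu)\in\mathbb R^m\times\mathbb V$, and $\nabla$ for differentiation in $\theta$ (in $x$ for $\psi$).

**Assumption 2.2.**

(i) The random functions $F(t,\theta,w)$, $f(t,\theta,w)\in\mathbb R$ and $\psi(t,x)\in\mathbb V$ are jointly measurable and progressive. The function $g(\theta)\in\mathbb R$ is $\mathfrak F_T$-measurable, and $x_0\in L^4(\mathfrak F_0)$.

(ii) These four functions are $C^2$ in $\theta$ or $x$. Their second derivatives, as well as $\nabla F$ and $\nabla\psi$, are uniformly bounded.

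(iii) The quantities $\psi(t,0)$, $g(0)$ and $\nabla g(0)$ are uniformly bounded, and
$$|F(t,0,w)|+|\nabla f(t,0,w)|+|f(t,0,w)|^{1/2}\le C(1+|w|).$$

(iv) The admissible set $\mathcal U\subset L^4_{\mathcal P}(\mathbb R^{m'})$ contains $v1_I+u1_{I^c}$ whenever $u,v\in\mathcal U$ and $I=(t_1,t_2]\subset(0,T]$.

By (2.1) and Picard iteration, (2.2) has a unique solution with $\mathbb E\sup_t|X_t|^4<\infty$.

**Problem 2.1.** Maximize over $u\in\mathcal U$ the functional
$$J(u)=\mathbb E\Big[\int_0^Tf(t,\Theta_t,w_t)\,dt+g(\Theta_T)\Big].$$

**Remark 2.1.** The model of [7], with the $k$-th piece of a process set to zero outside the $k$-th regime, is obtained as follows. Take $\psi_k(t,x)=\chi^k_tx$, let the coefficients depend on $\mu$ through $\sum_k\chi^k_t\mu_k$, and put
$$
\mathcal U=\Big\{u=\sum_k\chi^ku^k\in L^4_{\mathcal P}:\ u^k\text{ is }\mathcal S^k\text{-predictable and }\mathbb U^k\text{-valued}\Big\}. \tag{2.3}
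$$
Here the $\mathcal S^k$ are arbitrary subfiltrations and the $\mathbb U^k$ are Borel sets. Another admissible choice is $\psi_k(x)=\delta_x\in H^{-\ell}(\mathbb R^m)$ with $\ell>m/2+2$. The mean-field term is then the conditional law of $X_t$.

## 3 Spike Expansion and Maximum Principle

Fix $\hat u\in\mathcal U$, not necessarily optimal, with associated processes $\hat X,\hat\Theta,\hat w$. We shall perturb $\hat u$ on each cell of a fine partition in turn and study all these perturbations together.

### 3.1 The First-Order Adjoint Equation

Put $\psi'_t=\nabla\psi(t,\hat X_t)$ and
$$H(t,\theta,w)=f+p_t\cdot b+\operatorname{tr}(q_t^\top\sigma)+\sum_j\gamma^j_t\,r^j_t\cdot h^j.$$
The adjoint equation is
$$
\begin{cases}
dp_t=-\big(H_x(t)+(\psi'_t)^*\lambda_t\big)dt+q_t\,dB_t+\sum_jr^j_t\,dA^j_t+dp^\perp_t,\\
p_T=g_x(\hat\Theta_T)+(\psi'_T)^*\lambda_T.
\end{cases}\tag{3.1}
$$
The derivatives of $H$ are taken at $(\hat\Theta_t,\hat w_t)$. We set $\lambda_t=M_tH_\mu(t)$ for $t<T$ and $\lambda_T=M_Tg_\mu(\hat\Theta_T)$. The martingale $p^\perp$ starts at zero and is strongly orthogonal to $B$ and to the $A^j$.

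At each time, the driver is Lipschitz into $L^2(\Omega)$ for the norm $(\mathbb E[|p|^2+|q|^2+\sum_j\gamma^j|r^j|^2])^{1/2}$. The usual contraction argument, with the Kunita–Watanabe decomposition, therefore gives a unique square-integrable solution.

We use the notation
$$
\tilde F_s(\theta)=F(s,\hat\Theta_s+\theta,\hat w_s)-F(s,\hat\Theta_s,\hat w_s),\qquad \tilde\psi_s(x)=\psi(s,\hat X_s+x)-\psi(s,\hat X_s),
$$
$$
F'_s=\nabla\tilde F_s(0),\qquad S_sz=\big(z,M_s\tilde\psi_s(z)\big),\qquad S'_sy=\big(y,M_s(\psi'_sy)\big).
$$
For $s<T$, let $\mathcal H_s(\theta)=H(s,\hat\Theta_s+\theta,\hat w_s)+\lambda_s\cdot\tilde\psi_s(x)$. For $s=T$, replace the term $H$ by $g(\hat\Theta_T+\theta)$. Define
$$
W_s(\theta)=\mathcal H_s(\theta)-\mathcal H_s(0)-\nabla\mathcal H_s(0)\cdot\theta,\qquad W''_s[\theta]=\nabla^2W_s(0)(\theta,\theta).
$$
Let $\kappa(ds)=ds+\delta_T(ds)$ on $[0,T]$. The adjoint processes are square integrable, so $\sup_\theta\|\nabla^2W_s(\theta)\|\le c_s$ for some $c\in L^2(\kappa\otimes\mathbb P)$. Consequently
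$$
\begin{aligned}
|W_s(\theta)-W_s(\theta')|&\le c_s(|\theta|+|\theta'|)|\theta-\theta'|,\\
|W_s(\theta+\theta')-W_s(\theta)-W_s(\theta')|&\le c_s|\theta||\theta'|.
\end{aligned}\tag{3.2}
$$

**Lemma 3.1.** For $u\in\mathcal U$ and $\Delta=X-\hat X$,
$$
J(u)-J(\hat u)=\mathbb E\int_0^T\big[H(s,\Theta_s,w_s)-H(s,\Theta_s,\hat w_s)\big]ds+\int\mathbb E\,W_s(S_s\Delta_s)\,\kappa(ds).
$$

*Proof.* We have $\Theta_s-\hat\Theta_s=S_s\Delta_s$. Since $M_s$ is self-adjoint,
$$
\mathbb E\,W_s(S_s\Delta_s)=\mathbb E\big[H(s,\Theta_s,\hat w_s)-H(s,\hat\Theta_s,\hat w_s)-(H_x(s)+(\psi'_s)^*\lambda_s)\cdot\Delta_s\big]
$$
for $s<T$. Likewise $\mathbb E\,W_T(S_T\Delta_T)=\mathbb E[g(\Theta_T)-g(\hat\Theta_T)-p_T\cdot\Delta_T]$. Itô's formula gives
$$
\mathbb E[p_T\cdot\Delta_T]=\mathbb E\int_0^T\big[(H-f)(s,\Theta_s,w_s)-(H-f)(s,\hat\Theta_s,\hat w_s)-(H_x(s)+(\psi'_s)^*\lambda_s)\cdot\Delta_s\big]ds.
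$$
The stochastic integrals have mean zero, because $\sup|p|$, $\sup|\Delta|$ and both martingale parts are square integrable. Combining the three identities proves the claim. ∎

### 3.2 Limits along Partitions

Throughout, $(\pi_l)$ denotes a sequence of finite partitions of $(0,T]$ into intervals $(t_1,t_2]$, with mesh $|\pi_l|\to0$. An *array* is a family $V=(V^I)_{I\in\pi_l}$ of random variables in a separable Hilbert space $\mathbb X$. Put
$$|V|^2=\sum_I|V^I|^2,\qquad \|V\|^2=\mathbb E|V|^2.$$
Maps and conditional expectations act on arrays entry by entry.

Limits of arrays will lie in one of two Hilbert spaces. We omit $\mathbb X$ from their notation.

* The space $\mathcal T$ consists of the measurable $\xi:(0,T]\times\Omega\to\mathbb X$ that vanish outside countably many graphs of random times and satisfy $\|\xi\|^2=\mathbb E\sum_t|\xi(t)|^2<\infty$. Its *elementary* elements are finite sums of terms $\eta1_{t=\rho}$, with $\eta$ bounded and $\rho$ a random time. For these we put $\xi[I]=\sum_{t\in I}\xi(t)$. For a $\sigma$-field $\mathcal A$, let $\mathcal T(\mathcal A)$ be the closed span of the terms with $\mathcal A$-measurable $\eta$ and $\rho$. Let $\Pi^{\mathcal A}$ be the orthogonal projection onto it, and put $\mathcal T_s=\mathcal T(\mathfrak F_s)$.

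* The space $\mathcal K$ is $L^2((0,T]\times\Omega;\mathbb X^d)$, with values regarded as rows. Its elementary elements are finite sums of terms $\eta1_{(t_1,t_2]}(t)$, with $\eta$ bounded and not necessarily adapted. For these, $\xi[I]=\int_I\xi\,dB$ is a finite sum. Let $\mathcal K_s$ be the closed span of the terms with $t_2\le s$ and $\mathfrak F_s$-measurable $\eta$.

For elementary $\xi$ we have $\|\xi[\cdot]\|\to\|\xi\|$ along $(\pi_l)$. In $\mathcal T$ this holds because fine partitions separate finitely many points. In $\mathcal K$ it is the convergence of quadratic variations.

**Definition 3.1.** Let $\mathcal X\in\{\mathcal T,\mathcal K\}$ and $\xi\in\mathcal X$. We write $V_l\rightsquigarrow\xi$ if, for every $\varepsilon>0$, some elementary $\xi'$ satisfies $\|\xi-\xi'\|<\varepsilon$ and $\limsup_l\|V_l-\xi'[\cdot]\|<\varepsilon$.

This relation is linear, is closed under approximation in these norms, and is preserved by bounded random linear maps of $\mathbb X$. It implies convergence of norms and of inner products. In particular, $\|V_l-\xi'[\cdot]\|\to\|\xi-\xi'\|$ for every elementary $\xi'$. In $\mathcal T$, the same approximation gives $|V_l|\to(\sum_t|\xi(t)|^2)^{1/2}$ in $L^2(\Omega)$.

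**Lemma 3.2.** Let $\mathcal A$ be any sub-$\sigma$-field of $\mathfrak F_T$.

(a) Let $\nu$ be the conditional law of a random time $\rho$ given $\mathcal A$, restricted to $(0,T]$. Let $a_1,a_2,\dots$ be $\mathcal A$-measurable random times, with disjoint graphs, that enumerate its atoms. For bounded $\eta$,
$$
\Pi^{\mathcal A}(\eta1_{t=\rho})=\sum_i\mathbb E[\eta1_{\rho=a_i}|\mathcal A]\,1_{t=a_i}. \tag{3.3}
$$

(b) If $V_l\rightsquigarrow\xi$ in $\mathcal T$, then $\mathbb E[V_l|\mathcal A]\rightsquigarrow\Pi^{\mathcal A}\xi$.

(c) If $V_l\rightsquigarrow\xi$ in $\mathcal T$, and $G$ is a uniformly Lipschitz random map with $G(0)=0$, then $G(V_l)\rightsquigarrow G(\xi)$.

*Proof.* (a) The $a_i$ exist, being the jump times of the $\mathcal A$-measurable càdlàg process $\nu((0,t])$. The right side of (3.3) belongs to $\mathcal T(\mathcal A)$. For an $\mathcal A$-measurable random time $\rho'$,
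$$\mathbb P\big(\rho=\rho'\le T,\ \rho'\notin\{a_i\}_i\big)=\mathbb E\big[\nu(\{\rho'\});\ \rho'\notin\{a_i\}_i\big]=0.$$
Hence both $\eta1_{t=\rho}$ and the right side of (3.3) have inner product $\sum_i\mathbb E[\eta\cdot\eta';\,\rho=a_i=\rho'\le T]$ with each generator $\eta'1_{t=\rho'}$ of $\mathcal T(\mathcal A)$.

(b) Both operations are linear contractions, so it suffices to treat $V^I_l=\eta1_{\rho\in I}$. Let $\nu_N$ be $\nu$ with the atoms $a_1,\dots,a_N$ removed. Then
$$
\Big|\mathbb E[\eta1_{\rho\in I}|\mathcal A]-\sum_{i\le N}\mathbb E[\eta1_{\rho=a_i}|\mathcal A]1_{a_i\in I}\Big|\le\|\eta\|_\infty\,\nu_N(I).
$$
Moreover,
$$\sum_I\nu_N(I)^2\le(\nu_N\otimes\nu_N)\big(|t-t'|\le|\pi_l|\big)\longrightarrow\sum_{i>N}\nu(\{a_i\})^2.$$
All these quantities are at most one. Take expectations, let $l\to\infty$, and then let $N\to\infty$.

(c) If $\xi$ is elementary, so is $G(\xi)$. Once $\pi_l$ separates the points carrying $\xi$, we have $G(\xi[I])=G(\xi)[I]$ for all $I$. Bounded convergence settles this case, and the Lipschitz bound gives the general one. ∎

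We next integrate processes with values in $\mathcal X$. Consider a step process $\Phi=\sum_i\xi_i1_{(s_i,s_{i+1}]}$ with elementary matrix-valued $\xi_i\in\mathcal X_{s_i}$. Put
$$\int_0^s\Phi\,dK=\sum_i\xi_i\,(K_{s\wedge s_{i+1}}-K_{s\wedge s_i})\in\mathcal X_s.$$
Orthogonality of martingale increments gives $\|\int_0^s\Phi\,dK\|^2\le C\int_0^s\|\Phi_\varsigma\|^2d\varsigma$. The integral therefore extends to all strongly measurable, square-integrable $\Phi$ that are *adapted*, meaning $\Phi_s\in\mathcal X_s$. Indeed, step processes are dense among these, by averaging over the preceding cell of a grid. In $\mathcal K$, the result is the ordinary stochastic integral of $\Phi(t)$ for a.e. $t$.

**Lemma 3.3.** Consider the following equations, for arrays and in $\mathcal X$ respectively:
$$
V_{l,s}=V^0_{l,s}+\int_0^sG_{l,\varsigma}(V_{l,\varsigma})\,dK_\varsigma,\qquad \xi_s=\xi^0_s+\int_0^sG_\varsigma(\xi_\varsigma)\,dK_\varsigma .
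$$
Assume that:

* the free terms are measurable, adapted and uniformly bounded in norm, and $V^0_{l,s}\rightsquigarrow\xi^0_s$ for every $s$;
* the maps $G_{l,s}$ and $G_s$ vanish at zero, have a common Lipschitz constant, and preserve measurable adapted processes;
* $V_l\rightsquigarrow\xi$ implies $G_{l,s}(V_l)\rightsquigarrow G_s(\xi)$.

Then both equations have unique bounded adapted solutions, and $V_{l,s}\rightsquigarrow\xi_s$ for every $s$.

*Proof.* The Picard iterates converge uniformly in $l$ and $s$, and Gronwall's lemma gives uniqueness. It therefore suffices to prove the following. If uniformly bounded adapted integrands satisfy $\Phi_{l,\varsigma}\rightsquigarrow\Phi_\varsigma$ for all $\varsigma$, then $\int_0^s\Phi_l\,dK\rightsquigarrow\int_0^s\Phi\,dK$.

Let $\Phi'$ be a step process as above. Then $\int_0^s\Phi'[\cdot]\,dK\rightsquigarrow\int_0^s\Phi'\,dK$. To see this, truncate the Brownian increments, which are independent of $\mathfrak F_{s_i}$; the other increments of $K$ are bounded. By (2.1) and dominated convergence,
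$$
\limsup_l\Big\|\int_0^s(\Phi_l-\Phi'[\cdot])\,dK\Big\|^2\le C\int_0^s\|\Phi_\varsigma-\Phi'_\varsigma\|^2d\varsigma.
$$
The right side can be made arbitrarily small. ∎

### 3.3 The Default Term and the Second-Order Adjoints

Fix $v\in\mathcal U$ and put $w^v_t=(v_t,N_tv_t)$. For $\varphi\in\{F,b,\sigma,h^j,H\}$, write
$$\delta\varphi_t=\varphi(t,\hat\Theta_t,w^v_t)-\varphi(t,\hat\Theta_t,\hat w_t).$$
Let $\Pi_s$ act on the $k$-th component of a $\mathbb V$-valued element of $\mathcal T$ as $\Pi^{\mathcal M^k_s}$. The effect of changing the default sizes is described by the following equation in $\mathcal T$:
$$
\xi_s=\sum_j\delta h^j_{\tau_j}1_{t=\tau_j\le s}+\int_0^s\tilde F_\varsigma(\zeta_\varsigma)\,dK_\varsigma,\qquad \zeta_s=\big(\xi_s,\Pi_s\tilde\psi_s(\xi_s)\big). \tag{3.4}
$$
Here $t$ is the date of the spike and $s$ is the running time.

Its counterpart for an interval $I$ is
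$$
Z^I_s=\sum_j\delta h^j_{\tau_j}1_{\tau_j\in I\cap(0,s]}+\int_0^s\tilde F_\varsigma(S_\varsigma Z^I_\varsigma)\,dK_\varsigma. \tag{3.5}
$$

**Lemma 3.4.** Equation (3.4) has a unique bounded adapted solution, and $(S_sZ^I_s)_{I\in\pi_l}\rightsquigarrow\zeta_s$ for every $s$. There is $\mathcal E(v)\in L^1(0,T)$ such that, for all Borel $D\subset(0,T]$,
$$
\int_D\mathcal E_t(v)\,dt=\int\mathbb E\sum_{t\in D}W_s(\zeta_s(t))\,\kappa(ds). \tag{3.6}
$$
Moreover, $\|\mathcal E(v)\|_{L^1}\le C\|\delta h\|^2_{L^4_{\mathcal P}}$, with $C$ independent of $v$.

*Proof.* We first check measurability. The projections $\Pi_s$ increase with $s$. Hence, for fixed $\xi$, the map $s\mapsto\Pi_s\xi$ has one-sided limits and is strongly measurable. The maps $s\mapsto\tilde F_s(\xi)$ and $s\mapsto\tilde\psi_s(\xi)$ are measurable into the separable subspace of processes carried by the same graphs as $\xi$. All these operations preserve $\mathcal T_s$.

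The free terms of (3.5) converge to that of (3.4), by truncation of $\delta h^j_{\tau_j}$. The first assertion now follows from Lemmas 3.2 and 3.3.

Apply (2.1), Jensen's inequality and Gronwall's lemma to the whole array $Z$. This gives $\mathbb E|S_sZ_s|^4\le C\|\delta h\|^4_{L^4_{\mathcal P}}$. By Fatou's lemma,
$$
\mathbb E\Big(\sum_t|\zeta_s(t)|^2\Big)^2\le C\|\delta h\|^4_{L^4_{\mathcal P}}. \tag{3.7}
$$
Since $|W_s(\theta)|\le c_s|\theta|^2$, the right side of (3.6) is a signed measure with the stated bound on its total variation.

Multiplication by $1_D(t)$ is self-adjoint and preserves each $\mathcal T(\mathcal A)$, so it commutes with $\Pi_s$. It also commutes with $\tilde F_s$, $\tilde\psi_s$ and the integral. If $D$ is Lebesgue-null, then $\mathbb P(\tau_j\in D)=0$. Thus $1_D\xi$ solves (3.4) with zero free term, and so vanishes. The measure is therefore absolutely continuous. ∎

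We turn to the Brownian part. For $\beta\in L^4_{\mathcal P}(\mathbb R^{m\times d})$, define
$$
Y^\beta_s=\int_0^s\beta\,dB+\int_0^sF'_\varsigma(S'_\varsigma Y^\beta_\varsigma)\,dK_\varsigma,\qquad Q(\beta)=\int\mathbb E\,W''_s[S'_sY^\beta_s]\,\kappa(ds). \tag{3.8}
$$
The inequalities of Burkholder–Davis–Gundy, Gronwall and Minkowski give
$$
\sup_s\|S'_sY^\beta_s\|_4^2+|Q(\beta)|\le C\int_0^T\|\beta_t\|_4^2\,dt. \tag{3.9}
$$
Put $Q_\pi(\beta)=\sum_{I\in\pi}Q(1_I\beta)$. This quadratic form satisfies the same bound as $Q$.

**Definition 3.2.** A *second-order adjoint* is a family $P=(P_t)$ of bounded quadratic forms on $L^4(\mathfrak F_t;\mathbb R^{m\times d})$ such that, along some sequence $(\pi_l)$,
$$
Q_{\pi_l}(\beta)\longrightarrow\int_0^TP_t(\beta_t)\,dt\qquad\text{for all }\beta\in L^4_{\mathcal P}.
$$
The integrand is required to be measurable and integrable. We say that $(\pi_l)$ *generates* $P$, and denote the set of all such $P$ by $\mathfrak P$.

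The set $\mathfrak P$ does not depend on $v$. By (3.9), $|P_t(\beta_t)|\le C\|\beta_t\|_4^2$ a.e., with $C$ independent of $P$.

**Lemma 3.5.** Every sequence $(\pi_l)$ has a subsequence that generates a second-order adjoint.

*Proof.* The symmetric bilinear forms associated with the $Q_{\pi_l}$ are uniformly bounded on the separable space $L^4_{\mathcal P}$. A subsequence therefore converges pointwise to a form $Q_\infty$.

Given a Borel set $D$, choose unions $D_l$ of cells of $\pi_l$ with $|D_l\triangle D|\to0$. Since $Q_{\pi_l}(1_{D_l}\beta,1_{D_l^c}\beta')=0$, we obtain $Q_\infty(1_D\beta,1_{D^c}\beta')=0$. By (3.9) and polarization, $D\mapsto Q_\infty(1_D\beta,1_D\beta')$ is then a measure with a density bounded by $C\|\beta_t\|_4\|\beta'_t\|_4$.

Apply this to $\beta_t=\mathbb E[\eta|\mathfrak F_t]$ and $\beta'_t=\mathbb E[\eta'|\mathfrak F_t]$, with $\eta,\eta'$ in a countable dense $\mathbb Q$-linear subspace of $L^4(\mathfrak F_T)$. Outside one null set of $t$, the densities are symmetric, $\mathbb Q$-bilinear and satisfy this bound. They extend to a bounded form $P_t$ on $L^4(\mathfrak F_t)$.

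The identity $Q_\infty(\beta,\beta)=\int P_t(\beta_t)\,dt$ holds for finite sums $\beta_t=\sum_i1_{D_i}(t)\mathbb E[\eta_i|\mathfrak F_t]$. Such sums are dense in $L^4_{\mathcal P}$, so it holds for all $\beta$. ∎

### 3.4 A Global Maximum Principle

Let $u^I=v1_I+\hat u1_{I^c}$.

**Proposition 3.1.** Along every sequence $(\pi_l)$,
$$
\sum_{I\in\pi_l}\Big|J(u^I)-J(\hat u)-\int_I\big(\mathbb E\,\delta H_t+\mathcal E_t(v)\big)dt-\tfrac12Q(1_I\delta\sigma)\Big|\longrightarrow0 .
$$

*Proof.* We drop the index $l$. Constants may depend on $v$ but not on $\pi$. Put
$$\Delta^I=X^{u^I}-\hat X,\qquad Y^I=Y^{1_I\delta\sigma},\qquad U^I_s=S'_sY^I_s,\qquad V^I_s=S_sZ^I_s.$$

**Step 1: Moment bounds.** Since $I$ is deterministic, the process $w$ associated with $u^I$ equals $w^v$ on $I$ and $\hat w$ elsewhere. Hence
$$
d\Delta^I_s=\big[\tilde F_s(S_s\Delta^I_s)+1_I(s)(\delta F_s+\Upsilon^I_s)\big]dK_s,\qquad|\Upsilon^I_s|\le C|S_s\Delta^I_s|.
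$$
The array $(1_I(s)\delta F_s)_I$ has Euclidean norm $|\delta F_s|$. Applying (2.1) and Gronwall's lemma to whole arrays gives
$$
\sup_s\mathbb E\big[|S_s\Delta_s|^4+|U_s|^4+|V_s|^4\big]\le C. \tag{3.10}
$$
For one interval, (2.1) gives $\mathbb E|S_s\Delta^I_s|^2\le C\,\mathbb E\int_I|\delta F|^2dt$. Also (3.9) gives $\mathbb E|U^I_s|^4\le C|I|\,\mathbb E\int_I|\delta\sigma|^4dt$. Therefore
$$
\sum_I\mathbb E\int_I|S_s\Delta^I_s|^2ds+\sup_s\sum_I\mathbb E|U^I_s|^4\le C|\pi|. \tag{3.11}
$$

**Step 2: Splitting the state.** If $G$ has a bounded Lipschitz derivative, then
$$
|G(y+z)-G(z)-\nabla G(0)y|^2\le C|y|^2\min(1,|y|+|z|)^2\le C(|y|^4+|y|^2|z|). \tag{3.12}
$$
By (3.10), (3.11) and the Cauchy–Schwarz inequality,
$$\sum_I\mathbb E\big[|U^I_s|^4+|U^I_s|^2|V^I_s|\big]\le C|\pi|^{1/2}.$$
The same holds with $(Y,Z)$ in place of $(U,V)$.

Let $R=\Delta-Y-Z$. Apply (3.12) first to $\tilde\psi_s$ and then to $\tilde F_s$. We obtain
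$$
\|S_s\Delta_s-U_s-V_s\|^2+\|\tilde F_s(S_s\Delta_s)-F'_sU_s-\tilde F_s(V_s)\|^2\le C\|R_s\|^2+C|\pi|^{1/2}.
$$
The equation for $R$ is
$$
dR^I_s=\big[\tilde F_s(S_s\Delta^I_s)-F'_sU^I_s-\tilde F_s(V^I_s)+1_I\Upsilon^I_s\big]dK_s+1_I\Big(\delta b_s-\sum_j\gamma^j_s\delta h^j_s\Big)ds .
$$
The integrals of the terms carrying $1_I$ have squared array norm at most $C|\pi|$, by (3.11) and Cauchy–Schwarz. Gronwall's lemma now yields
$$
\sup_s\|S_s\Delta_s-U_s-V_s\|^2\le C|\pi|^{1/2}. \tag{3.13}
$$

**Step 3: The Hamiltonian term.** Apply Lemma 3.1 to $u^I$. Its first integrand vanishes outside $I$. On $I$, it differs from $\delta H_s$ by at most $c'_s|S_s\Delta^I_s|+C|S_s\Delta^I_s|^2$, where $c'\in L^2_{\mathcal P}$ does not depend on $I$. By (3.11), the sum of the resulting errors is $O(|\pi|^{1/2})$.

**Step 4: The remainder term.** It remains to show that $\int\mathbb E\,\Sigma_s\,\kappa(ds)\to0$, where
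$$
\Sigma_s=\sum_I\Big|W_s(S_s\Delta^I_s)-\tfrac12W''_s[U^I_s]-\sum_{t\in I}W_s(\zeta_s(t))\Big|.
$$
Fix $s$ with $c_s\in L^2$. By (3.7) and (3.10), $\Sigma_s$ is at most $c_s$ times a sequence bounded in $L^2$. Thus it is uniformly integrable, and $\mathbb E\,\Sigma_s\le C\|c_s\|_2$. By dominated convergence in $s$, it suffices to prove that $\Sigma_s\to0$ in probability.

We omit $s$. By (3.2),
$$
\begin{aligned}
\Sigma\le{}&c\,(|S\Delta|+|U+V|)\,|S\Delta-U-V|+\sum_I\big|W(U^I)-\tfrac12W''[U^I]\big|\\
&+c\sum_I|U^I||V^I|+\sum_I\Big|W(V^I)-\sum_{t\in I}W(\zeta(t))\Big|.
\end{aligned}
$$
The first term tends to zero in probability by (3.13). By (3.11), $\max_I|U^I|\to0$ in $L^4$. The second term is at most $|U|^2\varpi(\max_I|U^I|)$, where $\varpi$ is the random modulus of continuity of $\nabla^2W$ at zero. It therefore tends to zero in probability too.

For the last two terms, take an elementary $\zeta'\in\mathcal T$. We have
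$$
\sum_I|U^I||V^I|\le|U|\,|V-\zeta'[\cdot]|+\max_I|U^I|\sum_t|\zeta'(t)|.
$$
With probability tending to one, $\pi$ separates the points carrying $\zeta'$. On that event, the fourth term is at most
$$
c\,(|V|+|\zeta'[\cdot]|)\,|V-\zeta'[\cdot]|+c\sum_t(|\zeta(t)|+|\zeta'(t)|)\,|\zeta(t)-\zeta'(t)|.
$$
Lemma 3.4 gives $\|V-\zeta'[\cdot]\|\to\|\zeta-\zeta'\|$, and this limit can be made arbitrarily small. Since $c<\infty$ a.s., both terms tend to zero in probability. ∎

Let $\overline\partial J_t(v)$ and $\underline\partial J_t(v)$ be the upper and lower limits of $(J(u^I)-J(\hat u))/|I|$ as $|I|\to0$ with $t\in I$. For $P\in\mathfrak P$, put
$$
\Lambda^P_t(v)=\mathbb E\,\delta H_t+\tfrac12P_t(\delta\sigma_t)+\mathcal E_t(v).
$$

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, let the subfiltrations $\mathcal M^k,\mathcal G^k$ be arbitrary, and let $\hat u\in\mathcal U$. Then $\mathfrak P\neq\emptyset$, and for every $v\in\mathcal U$,
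$$
\overline\partial J(v)=\operatorname*{ess\,sup}_{P\in\mathfrak P}\Lambda^P(v),\qquad\underline\partial J(v)=\operatorname*{ess\,inf}_{P\in\mathfrak P}\Lambda^P(v)\qquad\text{a.e. on }(0,T). \tag{3.14}
$$
Consequently, the following are equivalent, and both hold if $\hat u$ is optimal.

(i) For every $v\in\mathcal U$, $\overline\partial J_t(v)\le0$ for a.e. $t$.

(ii) For every $v\in\mathcal U$ and every $P\in\mathfrak P$,
$$
\mathbb E\,\delta H_t+\tfrac12P_t(\delta\sigma_t)+\mathcal E_t(v)\le0\qquad\text{for a.e. }t. \tag{3.15}
$$

If $\delta\sigma=0$, the spike derivative exists a.e. and equals $\mathbb E\,\delta H_t+\mathcal E_t(v)$.

*Proof.* The set $\mathfrak P$ is nonempty by Lemma 3.5. Let $\Lambda^*$ be the essential supremum in (3.14). It is integrable by (3.9).

Suppose that $(\pi_l)$ generates $P$. Let $\Lambda_l$ be the step function equal to $(J(u^I)-J(\hat u))/|I|$ on each $I\in\pi_l$. By Proposition 3.1 and (3.9), $|\Lambda_l|$ is bounded by the cell averages of one integrable function, plus a term tending to zero in $L^1$. Hence $(\Lambda_l)$ is uniformly integrable.

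If $D_l$ is a union of cells of $\pi_l$ and $|D_l\triangle D|\to0$, then
$$
\int_{D_l}\Lambda_l\,dt=\int_{D_l}\big(\mathbb E\,\delta H_t+\mathcal E_t(v)\big)dt+\tfrac12Q_{\pi_l}(1_{D_l}\delta\sigma)+o(1)\longrightarrow\int_D\Lambda^P_t(v)\,dt. \tag{3.16}
$$
Here we used the uniform boundedness of the forms $Q_{\pi_l}$. It follows that $\Lambda_l\to\Lambda^P(v)$ weakly in $L^1$. By Mazur's lemma, some convex combinations of the tails converge a.e. Therefore
$$\Lambda^P(v)\le\limsup_l\Lambda_l\le\overline\partial J(v)\qquad\text{a.e.}$$
An essential supremum is the supremum of a countable subfamily, so $\Lambda^*\le\overline\partial J(v)$ a.e.

Conversely, suppose that $\overline\partial J(v)>\Lambda^*+\varepsilon$ on a set $D_0$ of positive outer measure, for some $\varepsilon>0$. We may assume that $D_0$ consists of Lebesgue points of $\Lambda^*$. Let $D\supset D_0$ be a Borel set with the same outer measure. The intervals satisfying
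$$J(u^I)-J(\hat u)>\int_I\Lambda^*dt+\varepsilon|I|$$
form a Vitali cover of $D_0$.

For each $l$, take an open neighbourhood of $D$ of measure less than $|D|+1/l$. Vitali's theorem gives finitely many disjoint intervals of the cover inside it, each shorter than $1/l$, whose union $D_l$ has measure greater than $|D|-1/l$. Then $|D_l\triangle D|\le3/l$. Complete these intervals to a partition $\pi_l$ of mesh at most $1/l$. By Lemma 3.5, a subsequence generates some $P\in\mathfrak P$. Now (3.16) gives
$$\int_D\Lambda^P_t(v)\,dt\ge\int_D\Lambda^*dt+\varepsilon|D|,$$
which contradicts the definition of $\Lambda^*$.

This proves the first formula in (3.14). The second follows by reversing the inequalities, and the remaining assertions are immediate. ∎

**Remark 3.1.** Suppose that $\mathcal U$ is convex and that $F,f$ are $C^1$ in $w=(u,N)$, with $F_w$ bounded and $f_w$ of linear growth. Apply (3.15) to $\hat u+\varepsilon(v-\hat u)$. Its last two terms are $O(\varepsilon^2)$ in $L^1$, by (3.9) and Lemma 3.4. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
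$$\mathbb E\big[(H_u+N_tH_N)\cdot(v_t-\hat u_t)\big]\le0\qquad\text{a.e.}$$
For the class (2.3) with $\mathbb U^k=\mathbb R^{m'}$, this means $\mathbb E[\chi^k_t(H_u+N_tH_N)\,|\,\mathcal S^k_t]=0$. This is the stationarity condition of [7, Theorem 3.3] in the present setting, with $N$ in place of the operator $M$ printed there. No value function is involved.

## 4 Identification of the Second-Order Adjoint

### 4.1 Regular Filtrations

**Definition 4.1.** Let $\phi$ be a predictable $d\times d$ matrix process with operator norm at most one. A $\sigma$-field $\mathcal A$ is *regular with matrix $\phi$* if the following hold.

(i) For some $\alpha\in L^2_{\mathcal P}$, the whole path of $O=\int_0^\cdot\alpha\,dt+\int_0^\cdot\phi\,dB$ is $\mathcal A$-measurable.

(ii) The process $B'=\int_0^\cdot(\mathrm{Id}-\phi^\top\phi)\,dB$ is a semimartingale on $[0,T]$ for the usual augmentation of $(\mathfrak F_t\vee\mathcal A)$.

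The filtrations $\mathcal M^k$ are *regular* if each $\mathcal M^k_s$ is regular, with matrices $\phi^{k,s}_t$ jointly measurable in $(s,t,\omega)$.

**Example 4.1.** For a stopping time $\rho\le T$, the $\sigma$-field $\mathfrak F_\rho$ is regular with $\phi_t=1_{t\le\rho}\mathrm{Id}$. Indeed, $B-B_{\cdot\wedge\rho}$ is a martingale for $(\mathfrak F_{t\vee\rho})$.

Next let $E$ be a coordinate projection of $\mathbb R^d$, and let $\alpha=E\alpha$ be bounded and predictable. The $\sigma$-field generated by $\int_0^t\alpha\,d\varsigma+EB_t$ for $t\le s$ is regular with $\phi_t=1_{t\le s}E$. For $\alpha=0$, which is Brownian common noise, this follows from independence of increments. The case of a noisy observation, $\alpha\ne0$, follows by Girsanov's theorem, because equivalent measures have the same semimartingales.

**Lemma 4.1.** Let $\mathcal A$ be regular with matrix $\phi$. If $V_l\rightsquigarrow\xi$ in $\mathcal K$, then
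$$\mathbb E[V_l|\mathcal A]\rightsquigarrow\big(\mathbb E[\xi(t)\phi_t^\top|\mathcal A]\,\phi_t\big)_{t\le T}.$$

*Proof.* By Itô's isometry and approximation with adapted step processes,
$$
\Big(\int_I\beta\,dB\Big)_I\rightsquigarrow\beta\qquad\text{for }\beta\in L^2_{\mathcal P}. \tag{4.1}
$$
The array $(\int_I\alpha\,dt)_I$ tends to zero in norm.

Write $\xi=(\xi\phi^\top)\phi+\xi(\mathrm{Id}-\phi^\top\phi)$. Choose elementary $\xi'$ close to $\xi\phi^\top$ and $\xi''$ close to $\xi$. By (4.1), $V_l$ is asymptotically close to the array $\int_I\xi'\,dO+\int_I\xi''\,dB'$. By condition (i),
$$\mathbb E\Big[\int_I\xi'\,dO\,\Big|\,\mathcal A\Big]=\int_I\mathbb E[\xi'|\mathcal A]\,dO\rightsquigarrow\mathbb E[\xi'|\mathcal A]\,\phi.$$
It therefore suffices to prove that
$$
\sum_I\mathbb E\big|\mathbb E[\eta R(I)|\mathcal A]\big|^2\to0. \tag{4.2}
$$
Here $\eta$ is bounded, $R$ is a component of $\int1_{(t_1,t_2]}dB'$, and $R(I)$ is its increment over $I$.

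In the enlarged filtration, write $R=R'+R''$, where $R'$ is a continuous local martingale, $R''$ is continuous of finite variation, and both start at zero. Let $\rho_i$ be the first time at which $|R'|+\operatorname{Var}(R'')$ reaches $i$. The sums $\sum_IR(I)^2$ are bounded in $L^2$. Hence $\eta1_{\rho_i\le T}$ contributes at most $C\,\mathbb P(\rho_i\le T)^{1/2}$ to (4.2), uniformly in $l$. By stopping at $\rho_i$, we may thus assume that $R'$ and $\operatorname{Var}(R'')$ are bounded.

Then $\mathbb E\sum_IR''(I)^2\to0$. Let $\eta_t$ be the martingale closed by $\eta$ in the enlarged filtration. We have $\mathbb E[\eta R'(I)|\mathcal A]=\mathbb E[\eta(I)R'(I)|\mathcal A]$ and $\sum_I\mathbb E[|\eta(I)|^2|\mathcal A]\le\|\eta\|_\infty^2$. The conditional Cauchy–Schwarz inequality gives
$$
\sum_I\big|\mathbb E[\eta R'(I)|\mathcal A]\big|^2\le\|\eta\|^2_\infty\,\mathbb E\big[\max_IR'(I)^2\,\big|\,\mathcal A\big].
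$$
The expectation of the right side tends to zero, since $R'$ is bounded and continuous. ∎

Suppose that the $\mathcal M^k$ are regular. For $t\le s$ and a random $m\times d$ matrix $y$, put
$$
S'_{t,s}y=\Big(y,\ \big(\mathbb E[\psi'_{k,s}\,y\,(\phi^{k,s}_t)^\top|\mathcal M^k_s]\,\phi^{k,s}_t\big)_{k}\Big).
$$
A superscript $(i)$ denotes the $i$-th column. Given $\beta\in L^4(\mathfrak F_t;\mathbb R^{m\times d})$, let $y$ solve the linear equation
$$
y^{(i)}_s=\beta^{(i)}+\int_t^sF'_\varsigma\big((S'_{t,\varsigma}y_\varsigma)^{(i)}\big)\,dK_\varsigma,\qquad t\le s\le T. \tag{4.3}
$$

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let the $\mathcal M^k$ be regular. Up to null sets of $t$, the set $\mathfrak P$ has the single element
$$
P_t(\beta)=\int_{[t,T]}\mathbb E\sum_{i=1}^dW''_s\big[(S'_{t,s}y_s)^{(i)}\big]\,\kappa(ds). \tag{4.4}
$$
For every $v\in\mathcal U$, the spike derivative exists at a.e. $t$ and equals $\Lambda^P_t(v)$.

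*Proof.* By (2.1), equation (4.3) has a unique solution, and $\|S'_{t,s}y_s\|_4\le C\|\beta\|_4$. Thus (4.4) is a bounded quadratic form.

Fix $\beta\in L^4_{\mathcal P}$ and any sequence $(\pi_l)$. Let $y_s(t)$ be the solution started from $\beta_t$ at time $t$, set to zero for $s<t$. Apply Lemma 3.3 in $\mathcal K$, using (4.1) and Lemma 4.1. This gives
$$U_s:=(S'_sY^{1_I\beta}_s)_I\rightsquigarrow\big(S'_{t,s}y_s(t)\big)_t .$$
Inner products converge, and bounded random linear maps preserve $\rightsquigarrow$. Hence, for each $N$,
$$
\mathbb E\Big[1_{c_s\le N}\sum_IW''_s[U^I_s]\Big]\longrightarrow\mathbb E\Big[1_{c_s\le N}\int_0^s\sum_iW''_s\big[(S'_{t,s}y_s(t))^{(i)}\big]dt\Big].
$$
By the fourth-moment bounds, removing the indicator changes each side by at most $C\|c_s1_{c_s>N}\|_2$. Let $N\to\infty$ and integrate against $\kappa$, using the bound $C\|c_s\|_2$. We obtain $Q_{\pi_l}(\beta)\to\int P_t(\beta_t)\,dt$.

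The limit is the same for all $(\pi_l)$. Replacing $\beta$ by $1_D\beta$ and using separability gives uniqueness of $P$. The last assertion follows from (3.14). ∎

### 4.2 Delayed and Frozen Information

Suppose that
$$\mathcal M^k_s=\mathfrak F_{\rho^k_s}, \tag{4.5}$$
where the stopping times $\rho^k_s\le s$ are nondecreasing and right-continuous in $s$. With $\tau_0=0$, this includes the two kinds of information flow considered in [7]. Frozen information is $\rho^k_s=s\wedge\tau_k$, and information delayed by $\delta_0>0$ is $\rho^k_s=s\wedge(\tau_k\vee(s-\delta_0))$.

By Example 4.1, the operator $S'_{t,s}$ acts on each column separately:
$$S'_{t,s}y=\big(y,\ (1_{t\le\rho^k_s}\,\mathbb E[\psi'_{k,s}y|\mathfrak F_{\rho^k_s}])_k\big).$$
Let $\Xi^t$ be the $m\times m$ solution of (4.3) with $\Xi^t_t=\mathrm{Id}$, and define the random matrix
$$
\mathsf P_t=\mathbb E\Big[\int_{[t,T]}(S'_{t,s}\Xi^t_s)^*\,\nabla^2W_s(0)\,(S'_{t,s}\Xi^t_s)\,\kappa(ds)\,\Big|\,\mathfrak F_t\Big].
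$$
For each default, let $z^j$ solve
$$
z^j_s=\delta h^j_{\tau_j}1_{\tau_j\le s}+\int_0^s\tilde F_\varsigma(\vartheta^j_\varsigma)\,dK_\varsigma,\qquad\vartheta^j_s=\big(z^j_s,\ (1_{\tau_j\le\rho^k_s}\,\mathbb E[\tilde\psi_{k,s}(z^j_s)|\mathfrak F_{\rho^k_s}])_k\big).
$$
Let $e^j$ be a predictable process such that, on $\{\tau_j\le T\}$,
$$e^j_{\tau_j}=\mathbb E\Big[\int W_s(\vartheta^j_s)\,\kappa(ds)\,\Big|\,\mathfrak F_{\tau_j-}\Big].$$

**Corollary 4.1.** Let Assumptions 2.1 and 2.2 and condition (4.5) hold. Let $\mathcal U$ be given by (2.3), and suppose that $F$ and $f$ do not depend on $N_tu$. If $\hat u$ is optimal, then for every $v\in\mathcal U$ and every $k$,
$$
\mathbb E\Big[\chi^k_t\Big(\delta H_t+\tfrac12\operatorname{tr}(\delta\sigma_t^\top\mathsf P_t\,\delta\sigma_t)+\sum_j\gamma^j_te^j_t\Big)\,\Big|\,\mathcal S^k_t\Big]\le0\qquad dt\otimes d\mathbb P\text{-a.e.}
$$

*Proof.* If $\beta$ is $\mathfrak F_t$-measurable, then $\beta1_{t\le\rho}$ is $\mathfrak F_\rho$-measurable. By uniqueness, $y=\Xi^t\beta$ in (4.3), first for bounded $\beta$ and then by truncation. Applying the $L^4$ bound to indicators gives $\mathbb E[|S'_{t,s}\Xi^t_s|^4|\mathfrak F_t]\le C$. Thus $\mathsf P_t\in L^2$, and (4.4) becomes $P_t(\beta)=\mathbb E\operatorname{tr}(\beta^\top\mathsf P_t\beta)$.

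On $\{\tau_j\le\rho\}$, the law of $\tau_j$ given $\mathfrak F_\rho$ is a point mass. On the complement it has no atom in $(0,T]$, because $\gamma^j$ is bounded. By (3.3),
$$\Pi^{\mathfrak F_\rho}(\eta1_{t=\tau_j})=1_{\tau_j\le\rho}\,\mathbb E[\eta|\mathfrak F_\rho]\,1_{t=\tau_j}.$$
Picard iteration in (3.4) then gives $\zeta_s=\sum_j\vartheta^j_s1_{t=\tau_j}$. By the compensation formula, $\mathcal E_t(v)=\mathbb E\sum_j\gamma^j_te^j_t$.

Let $D'$ be an $\mathcal S^k$-predictable set and put $D=D'\cap\{\chi^k=1\}$. Replace $v$ by the admissible control $v1_D+\hat u1_{D^c}$. This multiplies $\delta H$ and $\delta F$ by $1_D$. By uniqueness, it multiplies $\vartheta^j$ by the $\mathfrak F_{\tau_j-}$-measurable variable $1_D(\tau_j)$, and hence $e^j$ by $1_D$. Integrating (3.15) for this control gives
$$
\mathbb E\int_0^T1_{D'}\chi^k_t\Big(\delta H_t+\tfrac12\operatorname{tr}(\delta\sigma_t^\top\mathsf P_t\,\delta\sigma_t)+\sum_j\gamma^j_te^j_t\Big)dt\le0.
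$$
Since $D'$ is arbitrary, the claim follows. ∎

## 5 Examples

In both examples there is one conditioning filtration, $\psi(x)=x$, the controls are deterministic, and $\hat u=0$. The solution of (3.1) is zero.

### 5.1 Anonymous Defaults

Consider Problem 1.1. Here $W_s=0$ for $s<T$, $W_T(x,\mu)=G(\mu)$, and $\xi_T(t)=v_t1_{t=\tau_1}$. By exchangeability, the law of $\tau_1$ given $\mathcal M_T$ has mass $1/n$ at each observed default date. Formula (3.3) gives
$$
\Pi_T\xi_T(t)=\frac{v_t}{n}\sum_j1_{t=\tau_j},\qquad\mathcal E_t(v)=ne^{-t}G(v_t/n).
$$
Thus a spike contributes even in scenarios where another name defaults. Since $\delta\sigma=0$, condition (3.15) reads $nG(v_t/n)\le cv_t^2$.

For $G(x)=x^2$ this can be checked directly. By symmetry, $\mathbb E[X_T|\mathcal M_T]=\frac1n\sum_j\int_0^Tu\,dA^j$, so
$$J(u)=\Big(\frac1n-c\Big)\int_0^Te^{-t}u_t^2\,dt.$$
Hence $\hat u=0$ is optimal exactly when $c\ge1/n$, which is the threshold given by (3.15). The stationarity condition of Remark 3.1 holds for every $c$.

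### 5.2 One Second-Order Adjoint Is Not Enough

Let $T=d=1$ and $m=2$. Take
$$X_t=\int_0^tu\,dB,\qquad f=0,\qquad g(x,\mu)=\mu_1^2-\mu_2^2.$$
Let $\mathbb L\subset L^2(0,1)$ be the closed span of the mean-zero Haar functions of the dyadic intervals of length $2^{-i}$, with $i$ even. Let $\mathcal M_s$ be trivial for $s<1$, and let $\mathcal M_1=\sigma(\int_0^1\varphi\,dB:\varphi\in\mathbb L)$.

For a constant $v\in\mathbb R^2$, Gaussian conditioning gives
$$
\frac{J(u^I)-J(0)}{|I|}=(v_1^2-v_2^2)\,a(I),\qquad a(I)=\frac{\|\mathrm{Proj}_{\mathbb L}1_I\|_{L^2}^2}{|I|}.
$$
Let $I$ be dyadic of length $2^{-l}$. Then $1_I$ is orthogonal to the Haar functions of every level $i\ge l$. At each level $i<l$ it has exactly one nonzero coefficient, whose square is $2^{i-2l}$. Therefore
$$a(I)=\sum_{i<l,\ i\text{ even}}2^{i-l}.$$
This tends to $2/3$ along odd $l$ and to $1/3$ along even $l$.

So if $|v_1|\ne|v_2|$, the spike derivative exists at no time $t$. Moreover,
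$$
\overline\partial J_t(v)=\overline a_t\,(v_1^2-v_2^2)^+-\underline a_t\,(v_1^2-v_2^2)^-,\qquad\underline a_t\le\tfrac13<\tfrac23\le\overline a_t,
$$
where $\overline a_t$ and $\underline a_t$ are the upper and lower limits of $a(I)$ at $t$. This is not a quadratic form in $v=\delta\sigma$. Since $\delta H=0$ and $\mathcal E=0$, no single quadratic form can replace the family $\mathfrak P$ in (3.14).

## 6 Conclusions

Under Assumptions 2.1 and 2.2, we have computed the upper and lower spike derivatives for MFSDEs with multiple defaults and arbitrary fixed conditioning filtrations. The resulting maximum principle is necessary for optimality and is equivalent to nonpositivity of the upper spike derivative at almost every time. Its default term is always uniquely determined. Its Brownian term is unique for regular filtrations, but not in general.

Two extensions remain open here: conditioning filtrations that depend on the control, and coefficients that are only Lions-differentiable in the conditional law.
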